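\documentclass[10pt,leqno]{amsart}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Char}{Char}
\def\E{\mathcal E}
\def\TV{\mathrm{TV}}
\def\Ga{\mathsf{G}}
\def\PY{\mathsf{PY}}
\def\Sp{\mathsf{SS}}
\def\d{\mathrm d}
\def\eps{\varepsilon}

\begin{document}

\title[Sample size for estimating the partition function]{Sample Size for Estimating the Partition Function from Revealed Masses under Gamma, Pitman-Yor or General Species Sampling Models with a Balanced Base Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Points are drawn from an unnormalized distribution on $n$ points, and each draw reveals its mass.
Without a model, order $n^{1/2}$ draws are needed in the worst case to estimate the total mass.
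Braams proposed a Gamma model with a known base measure and asked how robust the resulting inference is, in particular against a Pitman-Yor alternative.
For base measures within a constant factor of uniform we determine the minimax sample size for the Gamma family, for the Pitman-Yor family with positive concentration parameter, and for the class of all species sampling models.

At fixed accuracy and for the uniform base measure the three sample sizes are of order $n^{2/5}$, $n^{4/9}$ and $n^{1/2}$.
Between the first two orders consistent estimators exist for the Gamma family, and every one of them misses half of the mass of an explicit Pitman-Yor model whose discount tends to zero.
If the relative spread of the base measure is bounded away from zero then all three sample sizes are of order $n^{2/5}$, so that the Gamma assumption can be dropped at a constant factor in cost.
The bounds match up to constants jointly in $n$, the spread and the accuracy $\eps\leq1/10$, provided $n\eps^2$ exceeds a constant.
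\end{abstract}

\maketitle

\section*{Introduction}

Let $p$ be a vector of nonnegative masses on a set $D$ of $n$ points, with unknown total $Z$.
We draw $N$ points independently from $p/Z$, and each draw discloses the point and its mass.
The goal is to estimate $Z$ with relative error $\eps$.
The mass $V$ of the sampled points is known, so this amounts to estimating the missing mass $W=Z-V$ with error $\eps Z$.

Braams \cite{Bra} treats this problem in two ways.
His self-consistent estimators need no model and take their information from points that are drawn more than once.
He then introduces a model in which the $p(i)$ are independent Gamma variables with shapes $\alpha x(i)$, for a known probability vector $x$, and obtains a distribution for $W$ that makes sense even if no point is repeated.
As the main open question about that analysis he asks how far it depends on the model, and he names the Pitman-Yor process with base measure $x$ as the alternative to try.

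We answer the question in terms of sample size.
Both models distribute a collection of weights over $D$, placing each weight independently according to $x$.
The class of all species sampling models allows any weights at all.
For $x$ within a constant factor of uniform and for fixed $\eps$, the necessary and sufficient sample sizes have the following orders.
\begin{center}
\begin{tabular}{lccc}
 & Gamma & Pitman-Yor & all species sampling models\\ \hline
$x$ uniform & $n^{2/5}$ & $n^{4/9}$ & $n^{1/2}$\\
$x$ with relative spread of order one & $n^{2/5}$ & $n^{2/5}$ & $n^{2/5}$
\end{tabular}
\end{center}
The first column limits every analysis of the Gamma model, whether Bayesian or not.
The first row shows that for uniform $x$ the gain over model-free estimation depends on the parametric form.
The second row shows that for uneven $x$ the same gain is available with no assumption on the weights.
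Theorem~\ref{th:main} interpolates between the rows and includes the dependence on $\eps$.

The closest earlier work concerns arbitrary $p$, under the name of sum estimation by proportional sampling.
Motwani, Panigrahy and Xu \cite{MPX} found the exponent $1/2$, and Beretta and T\v{e}tek \cite{BT} found the worst-case order $\sqrt n/\eps$.
Bhattacharya, Mondal and Pradhan \cite{BMP} give instance-dependent bounds in terms of $1/\|p/Z\|_2$, the waiting time for a first repeat.
The estimator constructed here can succeed well before that time.
The lower bounds in those papers do not carry over, because their hard instances are not confined to our model classes.
For minimax estimation of the missing mass when masses are not revealed see \cite{RTS}.
Species sampling models are discussed in \cite{Pit}, and the Pitman-Yor process with a finite base measure in \cite{LPR}.
We use the classical description of size-biased infinitely divisible laws, surveyed in \cite{AGK}, and one of our examples is an instance of the Goldie-Steutel theorem on mixtures \cite{SvH}.

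\section*{Outline}

We first specify the models and state the result.
Part 1 constructs three alternatives to a Gamma model that have a different total mass and produce nearly the same data.
Part 2 gives matching estimators, which switch between counting repeats and a form of moment matching.
Three supporting lemmas are proved in the appendices.

\section*{Notation}

The base measure $x$ is a known probability vector on $D$.
Put
\begin{equation}
 y(i)=nx(i),\qquad \bar y=\sum_ix(i)y(i),\qquad \delta^2=\sum_ix(i)(y(i)-\bar y)^2.
\end{equation}
Throughout, $x$ is \emph{balanced}: $1/\kappa\leq y(i)\leq\kappa$ for all $i$, with $\kappa\geq1$ fixed.
The spread $\delta$ lies in $[0,\kappa]$, and it vanishes exactly when $x$ is uniform.

The letter $C$ denotes positive constants that may change from one occurrence to the next.
Unless stated otherwise they depend only on $\kappa$.
We write $f\asymp g$ for $g/C\leq f\leq Cg$.
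Expectation is $\E$ and $\Char$ is the indicator of a relation.
The Hellinger distance is defined by $\Hel^2(\nu,\nu')=\int(\sqrt{\d\nu}-\sqrt{\d\nu'})^2$.
It bounds the total variation distance $\TV$, and its square is subadditive over product measures.
A \emph{Laplace exponent} is a continuous function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and completely monotone derivative.
These are the Laplace exponents of subordinators.

\section*{Model specification}

In a \emph{species sampling model} there are nonnegative weights $m_0,m_1,\ldots$, fixed or random, with total $Z\in(0,\infty)$.
Labels $\xi_1,\xi_2,\ldots$ are drawn from $x$, independently of each other and of the weights, and
\begin{equation}
 p(i)=m_0x(i)+\sum_{k\geq1}m_k\Char(\xi_k=i).
\end{equation}
Let $\Sp$ be the class of all these models.
In the subclass $\PY$ we have $m_0=0$, the total $Z$ is Gamma with shape $\alpha>0$ and rate $b>0$, and $(m_k/Z)_{k\geq1}$ is independent of $Z$ with the Poisson-Dirichlet law $\mathrm{PD}(\sigma,\alpha)$, $0\leq\sigma<1$.
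The subclass $\Ga$ has $\sigma=0$.
In it the $p(i)$ are independent Gamma variables with shape $\alpha x(i)$ and rate $b$, as in \cite{Bra}.
All parameters are unknown to the analyst, and we take the sample size as fixed.

The \emph{independent model} with Laplace exponent $\psi$ has independent masses with
\begin{equation}
 \E e^{-sp(i)}=e^{-x(i)\psi(s)}.
\end{equation}
These are the increments of a subordinator over intervals of lengths $x(i)$.
The jump locations are uniform and independent of the jump sizes, so the model belongs to $\Sp$.
(If $\psi$ is bounded then $p=0$ can occur, and on that event we replace $p$ by $x$.
Transforms and moments computed from $\psi$ refer to $p$ before this replacement.)

We use Proposition 21 of Pitman and Yor \cite{PY} in the following form.
For $\sigma>0$ the model in $\PY$ is the mixture of the independent models
\begin{equation}\label{eq:py}
 \psi(s)=\tau\,\frac{(1+s/b)^\sigma-1}{\sigma}
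\end{equation}
in which $\tau/\sigma$ is Gamma with shape $\alpha/\sigma$ and rate $1$.
Thus $\E\tau=\alpha$ and $\Var\tau=\sigma\alpha$.
For $\sigma=0$ we read \eqref{eq:py} as $\tau\log(1+s/b)$ with $\tau=\alpha$.

\section*{Statement of the result}

For a class $\mathsf M$, let $N_{\mathsf M}$ be the least sample size for which some estimator $\hat Z$, possibly randomized, satisfies $|\log(\hat Z/Z)|\leq\eps$ with probability at least $2/3$ in every model of $\mathsf M$.
The probability is over both $p$ and the sample.

\begin{theorem}\label{th:main}
Let $x$ be balanced, let $0<\eps\leq1/10$, and suppose that $L=n\eps^2$ exceeds a constant depending on $\kappa$.
Then, with $L/0=\infty$,
\begin{equation}\label{eq:main}
\begin{split}
 \eps^2N_\Ga&\asymp L^{2/5},\\
 \eps^2N_\PY&\asymp\min\{(L/\delta)^{2/5},\,L^{4/9}\},\\
 \eps^2N_\Sp&\asymp\min\{(L/\delta)^{2/5},\,L^{1/2}\}.
\end{split}
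\end{equation}
The upper bounds hold for any fixed success probability below one, with constants that also depend on that probability.
\end{theorem}

To treat the classes together we attach an increasing function $h$ to each:
\begin{equation}
 h(\rho)=\rho\quad(\Ga),\qquad h(\rho)=\rho\max\{\rho,\delta\}\quad(\PY),\qquad h(\rho)=\rho\delta\quad(\Sp).
\end{equation}
Let $\rho_*$ be the largest $\rho\in(0,1]$ for which
\begin{equation}\label{eq:rhostar}
 h(\rho)^4\rho L\leq1.
\end{equation}
In the three cases $\rho_*$ equals $L^{-1/5}$, $\min\{(\delta^4L)^{-1/5},L^{-1/9}\}$ and $\min\{(\delta^4L)^{-1/5},1\}$.
Therefore \eqref{eq:main} is the single assertion
\begin{equation}\label{eq:single}
 N_{\mathsf M}\asymp\sqrt{\rho_*n}/\eps.
\end{equation}
Note that $\rho_*L\geq L^{4/5}/C$, so $\rho_*L$ may be assumed as large as we like.

\section*{Part 1: Lower bounds}

Each lower bound comes from a single alternative to a Gamma model.
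In particular the cost of allowing a larger class is paid even when the Gamma model is correct.

\begin{theorem}\label{th:local}
There is a constant $\rho_0\in(0,1/(4\kappa)]$, depending only on $\kappa$, with the following property.
Let $x$ be balanced, $0<\rho\leq\rho_0$, $0<\eta\leq1$, $\alpha=\rho n$ and $1\leq N\leq\alpha$.
Put $\alpha_1=(1+\eta)\alpha$ for the classes $\Ga$ and $\PY$, and $\alpha_1=\alpha/(1+\eta)$ for $\Sp$.
Each class contains a model with $\E(Z-\alpha_1)^2\leq2\alpha$ in which the law of a sample of size $N$ is at distance
\begin{equation}\label{eq:tv}
 \TV\leq C\Bigl(\eta\,h(\rho)\sqrt N+\frac{\eta N}{\sqrt\alpha}+\sqrt{N/\alpha}+\frac1N\Bigr)
\end{equation}
from its law in the Gamma model with parameters $\alpha$ and $b=1$.
\end{theorem}

The first term in \eqref{eq:tv} measures the information in the revealed masses, and the second the information in the repeats.

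\section*{Comparison of two independent models}

In an independent model with finite mean, let $\nu_i$ be the size-biased law of $p(i)$.
This is the law of $p(i)$ reweighted by $t/(x(i)\psi'(0))$ at the value $t$.
Its Laplace transform is
\begin{equation}\label{eq:sb}
 F(s)=\frac{\psi'(s)}{\psi'(0)}\,e^{-x(i)\psi(s)}.
\end{equation}
Call the Gamma model of Theorem~\ref{th:local} model $0$.
Its size-biased law $\nu_{0,i}$ is Gamma with rate $1$ and shape $1+\rho y(i)\in[1,5/4]$.

\begin{lemma}\label{le:compare}
Let model $1$ be an independent model with $\mu=\E Z\in[\alpha/2,4\alpha]$, $\Var Z\leq4\alpha$ and size-biased laws $\nu_{1,i}$.
For $N\leq\alpha\leq n/(4\kappa)$ the laws of the sample in models $0$ and $1$ satisfy
\begin{equation}
 \TV\leq C\Bigl(N\sum_ix(i)\Hel^2(\nu_{0,i},\nu_{1,i})+\frac{N^2(\mu-\alpha)^2}{\alpha^3}\Bigr)^{1/2}+\frac CN.
\end{equation}
\end{lemma}

\begin{proof}
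Put $\lambda_0=2N/\alpha$ and $\lambda_1=2N/\mu$.
Given $p$ in model $j$, draw independent Poisson counts $c(i)$ with means $\lambda_jp(i)$, and reveal $p(i)$ when $c(i)\geq1$.
The total count has mean $2N$ and variance at most $2N+CN^2/\alpha\leq CN$.
It is therefore at least $N$ except with probability $C/N$.
On that event, putting the draws in random order and keeping the first $N$ produces the sample of fixed size.
This operation is the same in both models, so it suffices to compare the Poisson observations, which are independent over $i$.

Write $\Poi(\cdot\,;a)$ for the Poisson law with mean $a$.
At the point $i$, the outcomes $(c,t)$ with $c\geq1$ carry the measure
\begin{equation}
 2Nx(i)\,c^{-1}\Poi(c-1;\lambda_jt)\,\nu_{j,i}(\d t).
\end{equation}
Bound $c^{-1}$ by $1$ and use the triangle inequality, together with $\Hel(\Poi(\cdot\,;a),\Poi(\cdot\,;a'))\leq|\sqrt a-\sqrt{a'}|$.
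As $\nu_{0,i}$ has mean at most $5/4$, these outcomes contribute at most
\begin{equation}\label{eq:cell}
 4Nx(i)\Bigl(\Hel^2(\nu_{0,i},\nu_{1,i})+\tfrac54(\sqrt{\lambda_0}-\sqrt{\lambda_1})^2\Bigr)
\end{equation}
to the squared Hellinger distance.

Their total probabilities $a_0,a_1$ are at most $2Nx(i)\leq1/2$.
The outcome $c=0$ thus contributes $(\sqrt{1-a_0}-\sqrt{1-a_1})^2\leq(\sqrt{a_0}-\sqrt{a_1})^2$.
By the reverse triangle inequality in $L^2$ this is also at most \eqref{eq:cell}.
Now sum over $i$ and use $(\sqrt{\lambda_0}-\sqrt{\lambda_1})^2\leq CN(\mu-\alpha)^2/\alpha^3$.
\end{proof}

The alternatives are specified by their transforms.
The next lemma, proved in the first appendix, lets us work with the transforms directly.
Write $z=1+s$.

\begin{lemma}\label{le:fourier}
Let $1\leq\gamma\leq5/4$, and let $\nu$ be a law on $(0,\infty)$ whose Laplace transform $F(s)$ extends analytically to $\Re z>0$.
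If $|F(s)-z^{-\gamma}|\leq d\,|z|^{-7/8}$ on the line $\Re z=1/4$, then $\nu$ is within Hellinger distance $Cd$ of the Gamma law with shape $\gamma$ and rate $1$.
\end{lemma}

\section*{Three alternatives to a Gamma model}

We now prove Theorem~\ref{th:local}.
Fix $i$ and write $y=y(i)$ and $u=\log z$.
The transform \eqref{eq:sb} in model $0$ is $F_0=z^{-1-\rho y}$.
For each alternative we will have $F_1=F_0e^\Theta$ with $\Theta$ analytic in $\Re z>0$, and on the line $\Re z=1/4$
\begin{equation}\label{eq:theta}
 |\Theta|\leq Cd(i)(1+|u|)^2e^{C\rho|u|},\qquad \max\{|F_0|,|F_1|\}\leq C|z|^{-1}e^{C\rho|u|}
\end{equation}
for some number $d(i)$.
We have $|F_1-F_0|\leq|\Theta|\max\{|F_0|,|F_1|\}$, and $|u|\leq C+\log|z|$ on the line.
If $\rho_0$ is small enough then \eqref{eq:theta} and Lemma~\ref{le:fourier} give $\Hel(\nu_{0,i},\nu_{1,i})\leq Cd(i)$.

\subsection*{Another Gamma model}

Replace $\alpha$ by $\alpha_1$.
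Then $\Theta=-\eta\rho yu$, so \eqref{eq:theta} holds with $d(i)=\eta\rho$, and Lemma~\ref{le:compare} gives \eqref{eq:tv}.
Here and in the next case $Z$ has mean and variance $\alpha_1\leq2\alpha$.

\subsection*{A Pitman-Yor model}

Take the parameters $\alpha_1$, $b=1$ and
\begin{equation}
 \sigma=\eta\rho\bar y.
\end{equation}
Condition on $\tau$ in \eqref{eq:py}.
Except with probability $C/\alpha$ we have $\alpha_1/2\leq\tau\leq2\alpha_1$.
Lemma~\ref{le:compare} then applies, since $Z$ has conditional mean $\tau$ and conditional variance $(1-\sigma)\tau$.
From \eqref{eq:sb},
\begin{equation}\label{eq:pytheta}
\begin{split}
 F_1&=z^{\sigma-1}\exp\Bigl(-\frac{\tau y}{n}\,\frac{z^\sigma-1}{\sigma}\Bigr),\\
 \Theta&=-\eta\rho(y-\bar y)u-\frac{\tau-\alpha_1}{n}\,yu-\frac{\tau y}{n}\,\frac{e^{\sigma u}-1-\sigma u}{\sigma}.
\end{split}
\end{equation}
The exponential factor in $F_1$ is the Laplace transform of $p(i)$.
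Its modulus on the line is at most its value at $z=1/4$, which is at most $C$.
The last term of $\Theta$ has modulus at most $C\rho\sigma|u|^2e^{\sigma|u|}$.
Thus \eqref{eq:theta} holds with
\begin{equation}
 d(i)=\eta\rho|y(i)-\bar y|+\eta\rho^2+|\tau-\alpha_1|/n.
\end{equation}
The expression under the square root in Lemma~\ref{le:compare} is then at most
\begin{equation}
 C\Bigl(N\eta^2h(\rho)^2+\frac{N^2\eta^2}{\alpha}+\frac{N(\tau-\alpha_1)^2}{\alpha^2}\Bigr),
\end{equation}
where we used $N\leq\alpha\leq n$.
Average over $\tau$, using convexity of total variation, Jensen's inequality and $\Var\tau\leq2\alpha$.
This gives \eqref{eq:tv}.

\subsection*{A Gamma model with empty points}

Put $a=\rho\bar y\leq1/4$ and
\begin{equation}
 \psi_1(s)=-\frac n{\bar y}\log\frac{\eta+z^{-a}}{1+\eta},\qquad\text{so that}\qquad\psi_1'(s)=\frac{\alpha}{z(1+\eta z^a)}.
\end{equation}
The functions $z$ and $1+\eta z^a$ are positive with completely monotone derivative in $s$, so their reciprocals are completely monotone.
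So is the product of those reciprocals, and $\psi_1$ is a Laplace exponent.
For uniform $x$ its independent model is the Gamma model with each mass set to zero with probability $\eta/(1+\eta)$.

We have $\E Z=\psi_1'(0)=\alpha_1$ and $\Var Z=-\psi_1''(0)\leq2\alpha$.
Replacing $p=0$ by $p=x$ does not increase $|Z-\alpha_1|$, because $\alpha_1\geq1/2$.
From \eqref{eq:sb},
\begin{equation}\label{eq:sstheta}
 \Theta=\frac{y-\bar y}{\bar y}\,\log\frac{1+\eta e^{au}}{1+\eta}.
\end{equation}
In the strip $|\Im u|<\pi/2$ we have $\Re e^{au}>0$.
The logarithm vanishes at $u=0$, and its derivative has modulus at most $a\min\{1,\eta e^{a|u|}\}$.
Hence
\begin{equation}
 |\Theta|\leq\rho|y-\bar y|\,|u|\min\{1,\eta e^{a|u|}\}.
\end{equation}
This gives both parts of \eqref{eq:theta} with $d(i)=\eta\rho|y(i)-\bar y|$.
Lemma~\ref{le:compare} gives \eqref{eq:tv}, and Theorem~\ref{th:local} is proved.

\section*{The lower bounds in Theorem \ref{th:main}}

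Take $\rho=\rho_0\rho_*$ and $\eta=e^{4\eps}-1\leq5\eps$.
Let $N=\lceil c_0\sqrt\alpha/\eps\rceil$, with $c_0$ a small constant.
The quantity $\eps^2\alpha=\rho_0\rho_*L$ is as large as we like.
Thus $N\leq\alpha$, and the last two terms of \eqref{eq:tv} are as small as we like.
By \eqref{eq:rhostar} the first two terms are at most $C\sqrt{c_0}$ and $Cc_0$.
So we can arrange $\TV\leq1/10$.

By Chebyshev's inequality, $\log Z$ is within $\eps/2$ of $\log\alpha$ in model $0$ and within $\eps/2$ of $\log\alpha_1$ in the alternative, except with probability $C/(\eps^2\alpha)\leq1/15$.
A successful estimator would have $\log\hat Z$ within $3\eps/2$ of the respective value with probability at least $3/5$ in each model.
The two values differ by $4\eps$, so this forces $\TV\geq1/5$.
Hence no estimator succeeds with $N$ or fewer draws, which is the lower bound in \eqref{eq:single}.

\section*{Closing remarks for Part 1}

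The case $\eta=1$ gives concrete failures of robustness.
Call a sequence of estimators \emph{consistent} on a class if $\hat Z/Z\to1$ in probability, uniformly over the class, as $n\to\infty$.

\begin{corollary}
Let $x$ be uniform, let $N\to\infty$, and let $\hat Z$ be consistent on $\Ga$.
\begin{enumerate}
\item If $N=o(n^{4/9})$ then $\hat Z/Z\to1/2$ in probability in the Pitman-Yor model with concentration $2n^{8/9}$, discount $n^{-1/9}$ and rate $1$.
\item If $N=o(n^{1/2})$ then $\hat Z/Z\to2$ in probability when the masses are independent, each being zero with probability $1/2$ and otherwise Gamma with shape $\rho_0$ and rate $1$.
\end{enumerate}
\end{corollary}

Indeed, take $\rho=n^{-1/9}$ or $\rho=\rho_0$ in Theorem~\ref{th:local}.
Then $\TV\to0$, so $\hat Z/\alpha\to1$ also in the alternative model, where $Z/\alpha_1\to1$.
By the upper bound in Theorem~\ref{th:main}, estimators consistent on $\Ga$ exist whenever $N/n^{2/5}\to\infty$.
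The corollary also covers posterior distributions for $Z$, because a draw from a posterior is a randomized estimator.

\section*{Intermezzo: Where the information is}

This section is motivation and is not used in the proofs.
Formula \eqref{eq:sb} splits a revealed mass into two independent parts.
One is the weight that attracted the draw, and its law is the same at every point.
The other is the mass that happens to share the point, and its law depends on $x(i)$.
If about $\rho n$ weights carry most of the mass, the second part is noticeable in a fraction $\rho$ of the draws.
Measuring that fraction with relative error $\eps$ takes $(\rho\eps)^{-2}$ draws, whereas counting repeats takes $\sqrt{\rho n}/\eps$.
The two costs meet at the exponent $2/5$.

This calculation assumes that the two parts can be told apart.
For uniform $x$ that depends on the model.
The Pitman-Yor discount cancels the effect of order $\rho$ in \eqref{eq:pytheta} and leaves one of order $\rho^2$, which leads to $4/9$.
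In \eqref{eq:sstheta} the cancellation is complete.

For uneven $x$ the parts can be separated by comparing large and small points.
The mean of \eqref{eq:sb}, when finite, is $x(i)\psi'(0)-\psi''(0)/\psi'(0)$.
So the expected total mass is the slope of a regression of revealed mass on base measure.
Part 2 uses a bounded version of this regression that needs no moment assumptions.

\section*{Part 2: Estimators}

We use a pilot draw $I_0$ and $N$ further draws $I_1,\ldots,I_N$, where $C\leq N\leq n$.
Call a statement involving constants \emph{likely} if, for every $\theta>0$, the constants can be chosen so that it holds with probability at least $1-\theta$ in every model of the class.
From here on constants may depend on $\kappa$ and $\theta$.
A conjunction of a fixed number of likely statements is likely.

\section*{The pilot draw and the repeated entries}

Put
\begin{equation}
 q=p/Z,\qquad s=1/p(I_0),\qquad K=sZ,\qquad\rho=K/n.
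\end{equation}
Since $s$ is observed, it suffices to estimate $K$.
Let $D_+=\{i:sp(i)\geq1\}$ and $D_-=\{i:sp(i)\leq1\}$.
Given $p$, the numbers $q(D_+)$ and $q(D_-)$ are the two tail probabilities of $p(I_0)$ at its own value.
Each is below $\theta$ with probability at most $\theta$, so it is likely that
\begin{equation}\label{eq:pilot}
 q(D_+)\geq1/C,\qquad q(D_-)\geq1/C.
\end{equation}
As $Kq(D_-)\leq n$, this implies $\rho\leq C$.

We use the collision statistic of Beretta and T\v{e}tek \cite{BT}, restricted to $D_+$.
Let
\begin{equation}
 Q=\binom N2^{-1}\sum_{1\leq j<k\leq N}\frac{\Char(I_j=I_k\in D_+)}{sp(I_j)}\Bigg/\frac1N\sum_{k=1}^N\Char(I_k\in D_+),
\end{equation}
with $0/0=0$.
Given $p$ and $I_0$, the numerator multiplied by $K$ is a U-statistic with kernel $\Char(i=i'\in D_+)/q(i)$.
The mean of this kernel over $i'$ is $\Char(i\in D_+)$.
Its second moment is the cardinality of $D_+$, which is at most $K$.
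The U-statistic therefore has mean $q(D_+)$ and variance at most $C(1/N+K/N^2)$.
The denominator has the same mean and variance at most $1/N$.
By \eqref{eq:pilot} it is likely that
\begin{equation}\label{eq:collision}
 |KQ-1|\leq C\bigl(N^{-1/2}+\sqrt K/N\bigr).
\end{equation}

\section*{Moment matching}

Let $w_0=1$ and $w_1=(y-\bar y)/\delta$, with $w_1=0$ if $\delta=0$.
Then $\sum_ix(i)w_l(i)^2\leq1$ for $l=0,1$.
Let $f_0(t)=1-e^{-t}$ and $f_j(t)=t^jf_0^{(j)}(t)$.
The observed moments are
\begin{equation}
 \hat G_{lj}=\frac1N\sum_{k=1}^Nw_l(I_k)\,\frac{f_j(sp(I_k))}{sp(I_k)}\qquad(l=0,1;\ 0\leq j\leq J),
\end{equation}
where $J=1$ for $\Sp$ and $J=4$ for $\Ga$ and $\PY$.
These are sums of the kind used in reciprocal importance sampling \cite{GD}, with numerators chosen to keep $f_j(t)/t$ bounded.

A \emph{candidate} is a pair $(\tilde K,\tilde r)$ of a positive number and a Laplace exponent.
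For $\PY$ we require
\begin{equation}\label{eq:cand}
 \tilde r(v)=\tilde a\,\frac{(1+v/\tilde\beta)^{\tilde\sigma}-1}{\tilde\sigma}\qquad(\tilde a,\tilde\beta>0;\ 0\leq\tilde\sigma<1),
\end{equation}
and for $\Ga$ we require this with $\tilde\sigma=0$.
The moments of a candidate are
\begin{equation}
 G_{lj}(\tilde K,\tilde r)=\frac1{\tilde K}\,\frac{\d^j}{\d v^j}\sum_iw_l(i)\bigl(1-e^{-y(i)\tilde r(v)}\bigr)\Big|_{v=1}.
\end{equation}
The estimator selects a candidate that minimizes $\max_{l,j}|G_{lj}-\hat G_{lj}|$ to within $N^{-1/2}$.
(Selecting from a fixed countable dense set of moment vectors makes this measurable.)
For $\Sp$ only the three numbers $\tilde K$, $\tilde r(1)$ and $\tilde r'(1)$ enter.

For the analysis of $\Ga$ and $\PY$ we condition on $\tau$ and take $\psi$ from \eqref{eq:py}.
For $\Sp$ we condition on the weights and put
\begin{equation}\label{eq:hash}
 \psi(t)=m_0t+\sum_{k\geq1}(1-e^{-tm_k}).
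\end{equation}
In either case the \emph{true candidate} is $(K,r)$ with $r(v)=\psi(sv)/n$.
For $\Ga$ and $\PY$ it has the form \eqref{eq:cand} with $\beta=b/s$.
The following two lemmas are proved in the second and third appendices.

\begin{lemma}\label{le:conc}
It is likely that $\hat G_{01}\geq1/C$, and that either $K\leq CN$ or
$\max_{l,j}|\hat G_{lj}-G_{lj}(K,r)|\leq CN^{-1/2}$.
\end{lemma}

\begin{lemma}\label{le:stable}
Fix $\gamma>0$ and let constants depend also on $\gamma$.
Let $(K,r)$ and $(\tilde K,\tilde r)$ be candidates that both satisfy $G_{01}\geq\gamma$ and $G_{00}\leq2$, and whose moments differ by at most $\Delta>0$.
Put $\rho=K/n$.
\begin{enumerate}
\item We have $r(1)\asymp r'(1)\asymp\rho\leq C$.
\item Suppose that $h(\rho)\geq C\Delta$.
For $\Ga$ and $\PY$ suppose also that $\rho+(1+\beta)^{-1}\geq\gamma$, where $\beta$ is the parameter of $r$.
Then $|\log(\tilde K/K)|\leq C\Delta/h(\rho)$.
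\end{enumerate}
\end{lemma}

Suppose that the statements in Lemma~\ref{le:conc} hold and that $K>CN$.
Then the true and the selected candidate both have moments within $CN^{-1/2}$ of $\hat G$.
Since $\hat G_{00}\leq1$, part (1) of Lemma~\ref{le:stable} applies, with $\Delta=CN^{-1/2}$.

It remains to check the extra hypothesis for $\Ga$ and $\PY$.
We have $\E(p(I_0)\mid p)=\sum_ip(i)^2/Z$, and by \eqref{eq:py}
\begin{equation}
 \E\sum_ip(i)^2=\psi'(0)^2\sum_ix(i)^2-\psi''(0)\leq\kappa\,\psi'(0)^2/n+\psi'(0)/b.
\end{equation}
Two applications of Markov's inequality show that it is likely that
\begin{equation}\label{eq:markov}
 1=sp(I_0)\leq\frac CK\Bigl(\frac{(s\psi'(0))^2}{n}+\frac{s\psi'(0)}{\beta}\Bigr).
\end{equation}
If $\beta\leq1$ then $(1+\beta)^{-1}\geq1/2$.
If $\beta>1$ then $s\psi'(0)\leq2s\psi'(s)=2nr'(1)\leq CK$, and \eqref{eq:markov} gives $1\leq C(\rho+1/\beta)$.
So the hypothesis holds in both cases, after decreasing $\gamma$ if needed.

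We conclude that the following implication is likely for the selected $\tilde K$:
\begin{equation}\label{eq:moment}
 K>CN\ \text{ and }\ h(\rho)\sqrt N\geq C\quad\Longrightarrow\quad|\log(\tilde K/K)|\leq\frac{C}{h(\rho)\sqrt N}.
\end{equation}

\section*{The upper bounds in Theorem \ref{th:main}}

Put $K_*=\rho_*n$ and $N=\lceil C_1\sqrt{K_*}/\eps\rceil$, with $C_1$ a large constant.
Then $N^{-1/2}\leq\eps/\sqrt{C_1}$.
Also $N/K_*\leq2C_1/\sqrt{\rho_*L}$, which is as small as we like once $C_1$ is fixed.
In particular $N\leq n$.
We work on the event that \eqref{eq:pilot}, \eqref{eq:collision} and \eqref{eq:moment} hold.

If $\rho_*=1$, use $\hat Z=1/(sQ)$.
Since $K\leq Cn$, the right side of \eqref{eq:collision} is at most $\eps/2$ for large $C_1$, and so $|\log(\hat Z/Z)|\leq\eps$.

If $\rho_*<1$, use
\begin{equation}
 \hat Z=\begin{cases}1/(sQ)&\text{if }Q\geq1/(2K_*),\\ \tilde K/s&\text{otherwise.}\end{cases}
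\end{equation}
For large $C_1$ the right side of \eqref{eq:collision} is at most $\eps/2$ whenever $K\leq4K_*$.
The upper bound on $Q$ given by \eqref{eq:collision} decreases with $K$, so $K>4K_*$ implies $Q\leq(1+\eps/2)/(4K_*)<1/(2K_*)$.
Thus the first branch is taken only when $K\leq4K_*$, and there it is accurate.

If $K\leq K_*$ then $Q\geq(1-\eps/2)/K_*$, so the second branch is taken only when $K>K_*$.
In that case $K>CN$ and $\rho>\rho_*$.
Equality holds in \eqref{eq:rhostar} at $\rho_*$, so
\begin{equation}
 h(\rho)\sqrt N\geq\sqrt{C_1}\,h(\rho_*)(\rho_*L)^{1/4}/\eps=\sqrt{C_1}/\eps.
\end{equation}
By \eqref{eq:moment} the second branch is accurate as well.
The estimator uses $N+1$ draws, and the proof of Theorem~\ref{th:main} is complete.

\section*{Closing remarks for Part 2}

The estimator is equivariant under rescaling of $p$.
The upper bounds for $\Ga$ and $\PY$ therefore depend only on the law of $p/Z$, and they hold for any law of $Z$.
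The upper bound for $\Sp$ holds for every fixed sequence of weights, with the labels as the only randomness in $p$.
When $\delta$ is bounded away from zero it gives a consistent estimator on all of $\Sp$ as soon as $N/n^{2/5}\to\infty$.

\section*{Conclusions}

For a balanced base measure and fixed accuracy, the Gamma model of \cite{Bra} reduces the worst-case sample size from order $n^{1/2}$ to order $n^{2/5}$, and no analysis of that model can reduce it further.
The robustness of this gain is decided by the spread $\delta$.
For uniform $x$ part of the gain is lost in the Pitman-Yor family and all of it is lost among general species sampling models.
Unevenness begins to help at $\delta\asymp n^{-1/9}$ in the first case and at $\delta\asymp n^{-1/4}$ in the second, and at $\delta\asymp1$ it restores the whole gain.

The results do not cover unbalanced base measures, infinite $D$, or Pitman-Yor models with $\alpha\leq0$.
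We have not determined the best constants, nor whether the mixed method of \cite{Bra} itself attains the order $n^{2/5}$.

\section*{Appendix: Hellinger distance from Laplace transforms}

We prove Lemma~\ref{le:fourier}.
The Laplace transform of a positive measure is singular at its abscissa of convergence, so the integral defining $F$ converges for $\Re s>-1$.
Let $g(t)=t^{\gamma-1}e^{-t}/\Gamma(\gamma)$.
Then $e^{3t/4}(\nu(\d t)-g(t)\,\d t)$ is a finite signed measure, and its Fourier transform is $F-z^{-\gamma}$ on the line $\Re z=1/4$.
That function lies in $L^2$ and has $L^{4/3}$ norm at most $Cd$, because $\frac78\cdot\frac43>1$.
By the Plancherel and Hausdorff-Young theorems the signed measure has a density $\phi$ with $\|\phi\|_4\leq Cd$.
Bounding the squared Hellinger distance by the $\chi^2$ divergence and applying Cauchy-Schwarz,
\begin{equation}
 \Hel^2(\nu,g)\leq\Gamma(\gamma)\int_0^\infty\phi(t)^2\,t^{1-\gamma}e^{-t/2}\,\d t\leq\Gamma(\gamma)\,\|\phi\|_4^2\,\Gamma(3-2\gamma)^{1/2}\leq Cd^2.
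\end{equation}

\section*{Appendix: Concentration of the moments}

We prove Lemma~\ref{le:conc}.
All expectations are conditional on $\tau$ or on the weights, so $\psi$ is fixed.
Put
\begin{equation}
 T_{lj}(t)=\sum_iw_l(i)f_j(tp(i)),\qquad\bar T_{lj}(t)=t^j\frac{\d^j}{\d t^j}\sum_iw_l(i)\bigl(1-e^{-x(i)\psi(t)}\bigr).
\end{equation}
Then $G_{lj}(K,r)=\bar T_{lj}(s)/K$.

\subsection*{Sampling error}

Given $p$ and $I_0$, the moment $\hat G_{lj}$ has mean $T_{lj}(s)/K$ and variance at most $CN^{-1}\sum_iq(i)w_l(i)^2$.
In a species sampling model $\E q(i)=x(i)$, so the last sum has mean at most $1$.
It is therefore likely that
\begin{equation}\label{eq:sampling}
 |\hat G_{lj}-T_{lj}(s)/K|\leq CN^{-1/2}.
\end{equation}
By \eqref{eq:pilot} it is also likely that
\begin{equation}\label{eq:T00}
 T_{00}(s)\geq T_{01}(s)\geq Kq(D_-)/e\geq K/C.
\end{equation}
This proves the assertion about $\hat G_{01}$.

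\subsection*{Variance and bias at a fixed argument}

We claim that for each $t>0$
\begin{equation}\label{eq:vb}
 \Var T_{lj}(t)\leq C\psi(t)\quad(j\leq J+1),\qquad|\E T_{lj}(t)-\bar T_{lj}(t)|\leq C\psi(t)/n\quad(j\leq J).
\end{equation}
In an independent model the bias is zero.
The variance bound follows from $f_j^2\leq Cf_0$ and $\E f_0(tp(i))\leq x(i)\psi(t)$.

Now let the weights be fixed, with $\psi$ as in \eqref{eq:hash} and $J=1$.
Put $\pi_k=1-e^{-tm_k}$.
Each $f_j$ is bounded and Lipschitz, so deleting the weight $m_k$ changes $T_{lj}(t)$ by at most $C|w_l(\xi_k)|\pi_k$.
The Efron-Stein inequality \cite{BLM} bounds the variance by half the sum of the mean squared changes caused by resampling one label at a time.
It gives $\Var T_{lj}(t)\leq C\sum_k\pi_k^2\leq C\psi(t)$.

For the bias fix $i$, and abbreviate $x=x(i)$ and $\psi=\psi(t)$.
Since $n\geq C$ we have $x\leq1/2$.
The quantity
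\begin{equation}
 \Pi=\E e^{-tp(i)}=e^{-tm_0x}\prod_{k\geq1}(1-x\pi_k)
\end{equation}
lies between $(1-x)^\psi$ and $e^{-x\psi}$, because $(1-x)^\pi\leq1-x\pi\leq e^{-x\pi}$ for $0\leq\pi\leq1$.
Using $1-x\geq e^{-x-x^2}$ we obtain
\begin{equation}
 0\leq e^{-x\psi}-\Pi\leq x^2\psi e^{-x\psi}\leq\min\{x^2\psi,x\}.
\end{equation}
Differentiating the product shows that $\E f_1(tp(i))=-t\,\d\Pi/\d t$ lies between $xt\psi'\Pi$ and $xt\psi'\Pi/(1-x)$.
As $t\psi'\leq\psi$, it is within $Cx^2\psi$ of $xt\psi'e^{-x\psi}$.
Summing over $i$ with $\sum_i|w_l(i)|x(i)^2\leq\kappa/n$ proves \eqref{eq:vb}.

\subsection*{Passing to the random argument}

If $\psi<N$ everywhere, then \eqref{eq:vb} and monotone convergence give $\E\sup_tT_{00}(t)\leq CN$.
By \eqref{eq:T00} it is then likely that $K\leq CN$.

Otherwise choose $t_0$ with $\psi(t_0)=N$.
Since $x(i)N\leq\kappa$, we have $\bar T_{00}(t_0)\asymp N$.
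By \eqref{eq:vb} it is likely that $T_{00}(t_0)\asymp N$.
If $s<t_0$ then \eqref{eq:T00} and monotonicity of $T_{00}$ again give $K\leq CN$.
It remains to consider $s\geq t_0$.
From $T_{00}(t_0)\leq t_0Z$ we get
\begin{equation}\label{eq:t0}
 t_0Z\geq N/C.
\end{equation}

Let $R(t)=(T_{lj}(t)-\E T_{lj}(t))/t$, which tends to zero as $t\to\infty$.
We have $tT_{lj}'=jT_{lj}+T_{l,j+1}$, and by concavity $\psi(t)/t\leq N/t_0$ for $t\geq t_0$.
For such $t$, \eqref{eq:vb} gives $\E(R^2+t^2R'^2)\leq CN/(t_0t)$.
Therefore
\begin{equation}
 \E\sup_{t\geq t_0}R(t)^2\leq\E\int_{t_0}^\infty2|RR'|\,\d t\leq\int_{t_0}^\infty\E(R^2+t^2R'^2)\,\frac{\d t}t\leq\frac{CN}{t_0^2}.
\end{equation}
Together with the bias bound and \eqref{eq:t0}, this makes it likely that for $s\geq t_0$
\begin{equation}
 \frac{|T_{lj}(s)-\bar T_{lj}(s)|}{K}\leq\frac{|R(s)|}{Z}+\frac{C\psi(s)}{nsZ}\leq\frac{C(\sqrt N+N/n)}{t_0Z}\leq CN^{-1/2}.
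\end{equation}
Combining this with \eqref{eq:sampling} proves the lemma.

\section*{Appendix: Stability of moment matching}

We prove Lemma~\ref{le:stable}.
Functions of $v$ and their derivatives are evaluated at $v=1$ unless an argument is shown.
Tildes refer to the second candidate, and $\approx$ means equality up to an error of at most $C\Delta$.

\subsection*{Orders of magnitude}

Put $\Lambda(t)=\sum_i(1-e^{-y(i)t})$.
Then $G_{00}=\Lambda(r)/K$ and $G_{01}=r'\Lambda'(r)/K$, so
\begin{equation}
 \frac\gamma2\leq\frac{G_{01}}{G_{00}}\leq\frac{r'}{r}\,\max_i\frac{y(i)r}{e^{y(i)r}-1}.
\end{equation}
Both factors on the right are at most $1$, the first by concavity of $r$.
Hence $\gamma\leq G_{01}\leq G_{00}\leq2$ and $r'\asymp r$.
Since $y(i)\geq1/\kappa$, we also get $r\leq C$.
Then $\Lambda(r)\asymp nr$, and so $r\asymp\rho$.
This proves part (1), for either candidate.

The L\'evy representation of $r$ and the inequality $t^je^{-t}\leq j!\,(1-e^{-t})$ give $|r^{(j)}|\leq j!\,r$.
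In particular these derivatives are bounded for $j\leq4$.

On $(0,C]$ the ratio $t\Lambda'(t)/\Lambda(t)$ lies in $[1/C,1]$, and $\Lambda'$ is decreasing.
From $K=\Lambda(r)/G_{00}$ and $\Lambda(r)/\Lambda'(r)=r'G_{00}/G_{01}$ we therefore obtain
\begin{equation}
 |\log(\tilde K/K)|\leq|\log(\tilde r/r)|+C\Delta,\qquad|\log(\tilde r/r)|\leq C|\log(\tilde r'/r')|+C\Delta.
\end{equation}
As $C\Delta\leq h(\rho)\leq C$, part (2) will follow once we show that
\begin{equation}\label{eq:goal}
 \min\{|\tilde r-r|,\,|\tilde r'-r'|\}\leq C\Delta\,\rho/h(\rho).
\end{equation}

\subsection*{Using the spread of the base measure}

Put $\Phi(t)=\log\sum_ix(i)e^{-(y(i)-\bar y)t}$.
On $[0,C]$
\begin{equation}\label{eq:Phi}
 \Phi''\geq\delta^2/C,\qquad|\Phi^{(j)}|\leq C\delta^2\quad(1\leq j\leq5).
\end{equation}
Indeed, $\Phi''$ is the variance of $y$ under a law whose density with respect to $x$ is at least $1/C$.
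For the second bound, the sum inside the logarithm is at least $1$, its derivatives of orders two to five are at most $C\delta^2$ in modulus, and its first derivative vanishes at zero.

Define
\begin{equation}
 g_l(v)=\rho^{-1}r'(v)\sum_ix(i)w_l(i)e^{-y(i)r(v)}.
\end{equation}
For $j<J$ the derivative $g_l^{(j)}$ equals $G_{l,j+1}$ and is bounded by $C$.
Also $g_0\geq\gamma$.
Thus $g_1/g_0$ and $\log g_0$, with their derivatives of order below $J$, agree within $C\Delta$ for the two candidates.

Suppose that $\delta>0$.
Then $g_1(v)/g_0(v)=-\delta\chi(r(v))$ with $\chi=\Phi'/\delta^2$.
By \eqref{eq:Phi} we have $\chi'\geq1/C$, and so
\begin{equation}
 \delta|\tilde r-r|\leq C\Delta.
\end{equation}
This is \eqref{eq:goal} for $\Sp$, and for $\PY$ when $\delta\geq\rho$.

From now on $J=4$.
For $1\leq j\leq3$ the derivative $(\chi\circ r)^{(j)}$ equals $\chi'(r)r^{(j)}$ plus a function of $r,\ldots,r^{(j-1)}$.
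By \eqref{eq:Phi} that function and $\chi'$ have Lipschitz constant at most $C$ on the relevant bounded range.
Induction on $j$ gives $\delta|\tilde r^{(j)}-r^{(j)}|\leq C\Delta$ for $j\leq3$.
Using \eqref{eq:Phi} again, $(\Phi\circ\tilde r)^{(j)}\approx(\Phi\circ r)^{(j)}$ for $j\leq3$.
This last statement also holds when $\delta=0$, since then $\Phi=0$.
Finally,
\begin{equation}
 \log g_0(v)=-\log\rho+\ell(v)+\Phi(r(v)),\qquad\text{where}\quad\ell(v)=\log r'(v)-\bar yr(v).
\end{equation}
It follows that the numbers $k_j=(-1)^j\ell^{(j)}$ satisfy $\tilde k_j\approx k_j$ for $j=1,2,3$.

\subsection*{Using the parametric form}

For $r$ of the form \eqref{eq:cand} put
\begin{equation}
 \zeta(v)=\frac1{\beta+v},\qquad A=(1-\sigma)\zeta,\qquad B=\bar yr',\qquad\omega=\zeta+B.
\end{equation}
At $v=1$ these are positive and bounded, for both candidates.
For the first candidate $B\asymp\rho$, and the extra hypothesis gives $\omega\geq1/C$.
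From $(\log r')'=-A$, $\zeta'=-\zeta^2$, $A'=-A\zeta$ and $B'=-AB$ we find
\begin{equation}\label{eq:k}
 k_1=A+B,\qquad k_2=A\omega,\qquad k_3=k_2(2\omega-3B)+k_1AB.
\end{equation}
Let $d=\tilde B-B=\bar y(\tilde r'-r')$.

For $\Ga$ we have $k_1=\omega$ and $k_1^2-k_2=Bk_1$, and likewise with tildes.
Hence $d\omega\approx0$, which is \eqref{eq:goal}.

For $\PY$ the first two equations in \eqref{eq:k} give $\tilde A\approx A-d$ and $\tilde A(\tilde\omega-\omega)\approx d\omega$.
Consequently
\begin{equation}
 k_2(\tilde\omega-\omega)\approx d\omega\tilde\omega,\qquad\tilde A\tilde B-AB\approx d(k_1-B-\tilde B).
\end{equation}
The third equation now gives
\begin{equation}
 0\approx\tilde k_3-k_3\approx d\,\Xi,\qquad\text{where}\quad\Xi=2\omega\tilde\omega-3k_2+k_1(k_1-B-\tilde B).
\end{equation}
Put $E=\sigma\zeta\geq0$ and $\tilde E=\tilde\sigma\tilde\zeta\geq0$.
Then $\omega=k_1+E$ and $\tilde\omega\approx k_1+\tilde E$, and
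\begin{equation}
 2k_2\approx(k_1-B)(k_1+E)+(k_1-\tilde B)(k_1+\tilde E).
\end{equation}
Substituting these expressions, the terms in $k_1^2$ cancel and only nonnegative terms remain:
\begin{equation}
 2\Xi\approx k_1(E+\tilde E+B+\tilde B)+4E\tilde E+3(BE+\tilde B\tilde E)\geq B(k_1+E)=B\omega.
\end{equation}
Since $|d|\leq C$, we conclude that $|d|B\omega\leq C\Delta$, and so $|d|\leq C\Delta/\rho$.
This is \eqref{eq:goal} for $\PY$ when $\delta\leq\rho$, and the lemma is proved.

\end{document}
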